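# Prying Pedestrian Surveillance-Evasion on a Sphere: When a Slower Pursuer Can Watch Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

The prying pedestrian game, in which an agile pursuer tries to keep a faster turn-limited evader within a given range, is posed on the unit sphere. In the plane the evader always escapes, but on the sphere it need not. For every speed ratio $\mu\in(0,1)$ and every bound $\kappa>0$ on the evader's geodesic curvature, we find the least range at which the pursuer can maintain surveillance forever from some initial state. This critical range is explicit up to the root of one monotone scalar equation. For ranges $\rho\le\pi/2$, the pursuer's condition reduces to $\mu\ge\cos\rho+\kappa\sin\rho$. If $\rho<\pi/2$ and this threshold is below one, the worst-case escape time diverges at the threshold as an inverse square root, with an explicit constant. For $\kappa\le1$, the critical range is discontinuous in the speed ratio. The result also gives the capture condition of the homicidal chauffeur game on the sphere.

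## 1 Introduction

Surveillance-evasion games ask whether, and for how long, a pursuer can stay within sensor range of an evader. They go back to Dobbie [8] and to Lewin and Breakwell [10], who opposed a turn-limited pursuer to an agile evader. Braun, Molloy and Shames [4] exchanged these roles in their *prying pedestrian* game. Later work has added a second pursuer [5] and treated other vehicles and sensor shapes [14]. All of these games are planar.

The game of kind in [4] has a strikingly simple answer. A faster evader escapes by driving straight, so neither its turn limit nor the sensor range affects the outcome. We ask whether this is a property of the players or of the plane. On a sphere, a pursuer travelling abeam of the evader covers a shorter circle. A faster *agile* evader would still escape by fleeing radially, but a turn-limited one may not be able to. The setting arises when the turn radius is comparable to the radius of the surface, as for a spacecraft that steers its circular orbit by out-of-plane thrust.

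Shortest paths for turn-limited vehicles on a sphere are studied in [7, 13], and pursuit between agile players on curved spaces in [1, 12]. The nearest game with a turn-limited player is the planar homicidal chauffeur [9, 11]. To our knowledge, neither it nor the prying pedestrian game has been solved on a sphere.

Our main contribution is the exact critical range for all $\mu\in(0,1)$ and $\kappa>0$ (Theorem 1). Below this range the evader escapes from every initial state, and at or above it the pursuer wins from some. The pursuer has three ways to win. It can hold a station abeam, circulate in a closed region beside the evader, or sidestep near the evader's antipode. For $\kappa\le1$, the second option appears abruptly as $\mu$ increases, and the critical range jumps. The third option links the prying pedestrian to the homicidal chauffeur: on a sphere they are the same game. For $\rho<\pi/2$, we also find the leading term of the worst-case escape time near the critical speed ratio, when that ratio is below one (Theorem 2). We do not determine the whole winning set or the full game-of-degree synthesis.

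Several ingredients are borrowed. The turn-away law comes from [4]. Involute barriers that close on the vehicle's axis come from Isaacs [9] and Merz [11]. A disc in which the slower player has the larger angular speed is familiar from the lady in the lake [3]. The new ingredients are a half-turn symmetry, which the planar game lacks, and a scalar return map built from it.

Section 2 formulates the games. Section 3 finds the critical range, and Section 4 treats the game of degree near criticality. Section 5 discusses consequences, and Section 6 concludes.

*Notation:* The standard basis of $\mathbb R^3$ is $e_x,e_y,e_z$, and subscripts $x,y,z$ denote components. Gradients are taken on the unit sphere $S^2$. The sign function is set-valued, with $\operatorname{sgn}(0)=[-1,1]$.

## 2 Problem Formulation

We normalize the radius of the sphere and the evader's speed to one. The evader's position $E$, heading $h$ and right-hand normal $n$ form an orthonormal frame satisfying
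$$\dot E=h,\qquad \dot h=-E+\kappa u\,n,\qquad \dot n=-\kappa u\,h .$$
Here $\kappa>0$, the input $u(t)\in[-1,1]$ is measurable, and $u=-1$ is a hard left turn. The pursuer $P\in S^2$ moves in any direction with speed at most $\mu\in(0,1)$. The evader escapes when the great-circle distance $r$ between the players exceeds $\rho\in(0,\pi)$.

### 2.1 Evader-Centric Coordinate System

The state $\xi=(x,y,z)=(P\cdot n,\,P\cdot h,\,P\cdot E)$ obeys
$$\dot\xi=f(\xi,u)+v,\qquad f(\xi,u)=(e_x+\kappa u\,e_z)\times\xi,\qquad v\perp\xi,\quad |v|\le\mu. \tag{1}$$
In polar coordinates $\xi=(\sin r\sin\theta,\ \sin r\cos\theta,\ \cos r)$, this reads
$$\dot r=-\cos\theta+v_r,\qquad \dot\theta=-\kappa u+\cot r\sin\theta+\frac{v_\theta}{\sin r},\qquad v_r^2+v_\theta^2\le\mu^2. \tag{2}$$
The game set is $\mathcal S=\{r\le\rho\}$. We call the great circle $x=0$ the *axis*, and write $H=\{x\ge0\}$ and $H_+=\{x\ge0,\ z\ge0\}$.

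Each of the following maps preserves (1) when $u$ is replaced by $-u$:
$$\text{the mirror } \xi\mapsto(-x,y,z),\qquad \text{the half-turn } \xi\mapsto\xi^*=(x,-y,-z).$$
The mirror also preserves $\mathcal S$, but the half-turn does not.

### 2.2 Game of Kind

**Problem 1 (Game of Kind).** Let $\mathcal W$ be the set of initial states from which the pursuer has a nonanticipative strategy that keeps $\xi(t)\in\mathcal S$ for all $t\ge0$ against every input $u$. Decide whether $\mathcal W$ is nonempty.

A closed set $D$ is *discriminating* if, from each of its points, the pursuer has such a strategy keeping the state in $D$ forever. We use three results of Cardaliaguet [6].

1. A closed set $D$ is discriminating if and only if $\max_u\min_v p\cdot(f(\xi,u)+v)\le0$ for every $\xi\in D$ and every proximal normal $p$ to $D$ at $\xi$.
2. The set $\mathcal W$ is the largest discriminating subset of $\mathcal S$. In particular, it is closed and mirror-symmetric.
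3. From each state outside $\mathcal W$, the evader has a nonanticipative strategy that forces escape in bounded time.

These results require Lipschitz dynamics, compact control sets, convex velocity sets and Isaacs' condition. All of these hold after writing $v=w\times\xi$ with $|w|\le\mu$.

Since $f$ is affine in $u$, the first result gives the following test.

> **(T)** A closed set $D$ is discriminating if, at each boundary point and for each $u=\pm1$, some admissible velocity $f+v$ is contingent to $D$.

### 2.3 Game of Degree

**Problem 2 (Game of Degree).** Let $V(\xi_0)$ be the supremum over pursuer strategies of the infimum over inputs $u$ of $\inf\{t:r(t)>\rho\}$. Find the behavior of $\sup_{\mathcal S}V$ as $\mu$ increases to the value at which $\mathcal W$ becomes nonempty.

## 3 Game of Kind Solution

We first settle the case $\mu\ge\kappa$. For $\mu<\kappa$, we derive a necessary condition from a return map and then construct discriminating sets that attain it.

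### 3.1 Preparatory Results and Definitions

Set
$$\delta=\arctan\kappa,\qquad m=\mu\cos\delta,\qquad \epsilon=\arcsin m. \tag{3}$$
Then $\epsilon+\delta<\pi/2$, and $\mu<\kappa$ is equivalent to $\epsilon<\delta$. Define
$$A=(\cos\delta,0,-\sin\delta),\qquad B=(\sin\delta,0,\cos\delta),\qquad b(\lambda)=\cos\lambda\,B-\sin\lambda\,e_y .$$
We use polar coordinates $(d,\lambda)$ about $A$, given by $\xi=\cos d\,A+\sin d\;b(\lambda)$. On $H$ we have $d\le\pi/2+\delta<\pi-\epsilon$. On $H_+$ we have $\xi\cdot B\ge0$, and there we always take $|\lambda|\le\pi/2$.

Since $f(\xi,-1)=\sec\delta\,A\times\xi$, a left turn increases $\lambda$ at rate $\sec\delta$. The pursuer can cancel this motion at any point of the cap
$$\Sigma=\{d\le\epsilon\}\subset\{x>0\}.$$
Likewise, it can rest at any point of $\Sigma^*$ during a right turn. By (2), $|\cos\theta|\le\mu$ on both caps. The distance from $e_z$ to $\Sigma$ is $\pi/2+\delta-\epsilon$.

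**Lemma 1 (Turn-away curves).** *Let $D$ be closed and mirror-symmetric. Suppose that, from $\xi_0\in D\cap H$, the pursuer can keep the state in $D$ on $[0,t_f)$, where $t_f\le\infty$. Then there is a Lipschitz curve $\xi:[0,t_f)\to D\cap H$ starting at $\xi_0$ such that, at almost every time, either*

1. *$x>0$ and $\dot\xi=f(\xi,-1)+v$ for an admissible $v$, or*
2. *$x=0$ and $\dot\xi=\sigma\,e_x\times\xi$ with $\sigma\ge1-\mu$.*

*Outside $\Sigma$, this curve satisfies*
$$\dot\lambda\ge\min\Big\{\sec\delta\Big(1-\frac m{\sin d}\Big),\ (1-\mu)\cos\delta\Big\}>0. \tag{4}$$

*Proof.* Let the evader sample the state at equally spaced times and hold $u=-1$ or $u=1$ according as the last sample has $x\ge0$ or $x<0$. Against a nonanticipative strategy, this defines a trajectory in $D$.

As the sampling step tends to zero, a subsequence converges locally uniformly. The inclusion (1) with $u\in-\operatorname{sgn}(x)$ is upper semicontinuous and has compact convex values, so the limit solves it [2, Ch. 1, §4]. Now replace $x$ by $|x|$.

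Almost everywhere on $\{t:x(t)=0\}$ we have $\dot x=0$. Projecting (1) on the unit vector $e_x\times\xi$ then gives $\sigma\ge1-\mu$. Finally, $\dot\lambda\ge\sec\delta-\mu/\sin d$ in case 1, and $\dot\lambda=\sigma\cos\delta/\sin^2d$ in case 2. ∎

**Lemma 2 (Holding a station).** *If $\mu\ge\kappa$, then $\mathcal W\ne\emptyset$ if and only if $\rho\ge\pi/2+\delta-\epsilon$.*

*Proof.* The point of $\Sigma$ nearest to $e_z$ lies at distance $|2\delta-\epsilon|\le\epsilon$ from $A^*$. It therefore belongs to both caps, and by (T) it forms a discriminating set on its own.

If $\rho<\pi/2+\delta-\epsilon\le\pi/2$, then $\mathcal S\cap H$ is a compact subset of $H_+\setminus\Sigma$. On this set $\lambda$ is bounded, and the right side of (4) has a positive minimum. No turn-away curve can remain there forever. ∎

### 3.2 Candidate Barriers and the Return Map

Until Theorem 1, assume $\mu<\kappa$. Then $\Sigma\subset\{z<0\}$ and $\Sigma^*\subset H_+$. Define
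$$a=\arcsin\frac{\sin\delta}{\cos\epsilon},\qquad \chi=\arccos(-\tan\epsilon\tan\delta),\qquad \beta=\arccos\frac{\tan\epsilon}{\tan\delta}, \tag{5}$$
so that $0<\beta<\pi/2<\chi<\pi$.

Parametrize $\partial\Sigma$ by $C(\alpha)=\cos\epsilon\,A+m\,b(\alpha)$. The *string* at $\alpha$ is the tangent great-circle arc
$$\Pi(\alpha,L)=\cos L\;C(\alpha)+\sin L\;b'(\alpha),\qquad 0\le L<\pi .$$
Along it,
$$\cos d=\cos\epsilon\cos L,\qquad \lambda=\alpha+\arccos(\tan\epsilon\cot d).$$
Thus $(\alpha,L)$ are coordinates on $H\setminus\Sigma$, with $\alpha$ defined modulo $2\pi$. We always lift $\alpha$ together with $\lambda$, so that $0\le\lambda-\alpha<\pi$. Set
$$\Phi=L+m\alpha=G(d)+m\lambda,\qquad G(d)=\arccos\frac{\cos d}{\cos\epsilon}-m\arccos(\tan\epsilon\cot d). \tag{6}$$

Let $\nu=\partial_L\Pi$ and $T(\alpha)=mA-\cos\epsilon\;b(\alpha)$. Direct computation gives
$$\xi\times\nu=T,\qquad A\times\xi=\partial_\alpha\Pi=m\nu+\cos\epsilon\sin L\;T, \tag{7}$$
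$$T=\cos\epsilon\,\big(\sin\delta(\cos\beta-\cos\alpha),\ \ \sin\alpha,\ \ \cos\delta(\cos\chi-\cos\alpha)\big). \tag{8}$$
It follows that $\nabla\Phi=\nu$. Hence $|\nabla\Phi|=1$, the function $G$ is increasing, and the derivative of $\Phi$ along a rotation field $\omega\times\xi$ is $\omega\cdot T$.

During a left turn,
$$\dot\Phi=\mu+v\cdot\nu\ge0. \tag{9}$$
The choice $v=-\mu\nu$ gives the velocity $\sec\delta\cos\epsilon\sin L\;T$. The involutes
$$I_c:\ \alpha\mapsto\Pi(\alpha,c-m\alpha)$$
are therefore left-turn trajectories, traversed with $\alpha$ increasing. By (8), $r$ strictly increases along them while $|\alpha|\le\chi$ and $0<L<\pi$.

The strings $\alpha=\pm\chi$ have $T_z=0$, so they lie on meridians through $\pm e_z$. Until they reach the axis, they satisfy
$$\cos\theta=\mp\mu,\qquad r=\pi/2+a\pm L. \tag{10}$$

Each string crosses the axis once, at some $L=L_0(\alpha)$, and $\nu_x<0$ there. Put $\phi(\alpha)=L_0(\alpha)+m\alpha$. Differentiating $\Pi_x(\alpha,L_0(\alpha))=0$ and using (7) shows that $\phi'$ has the sign of $T_x$. So $\phi$ increases on $[-\chi,-\beta]$, decreases on $[-\beta,\beta]$, and increases on $[\beta,\chi]$.

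The great circle of the string $\alpha=\beta$ passes through $e_x$. On this string, $x=\cos\big(L+\arccos(\cos\delta/\cos\epsilon)\big)$. The local minimum of $\phi$ is therefore
$$c_S:=\phi(\beta)=m\beta+\arcsin\frac{\cos\delta}{\cos\epsilon}. \tag{11}$$

Next, define the unit-speed curve
$$\Lambda(s)=\begin{cases}C(s/m),& s\le m\chi,\\ \Pi(\chi,s-m\chi),& m\chi\le s\le\phi(\chi).\end{cases}$$
It winds around $\partial\Sigma$ and then follows a string to $-e_z$. It lies in $H\cap\{z<0\}$, and for $c\ge0$ the involute $I_c$ meets it at $\Lambda(c)$. For $s\ge0$, the distance from $e_z$ to $\Lambda(s)$ is the increasing function
$$\varrho(s)=\begin{cases}\arccos\big(m\cos\delta\cos(s/m)-\cos\epsilon\sin\delta\big),&0\le s\le m\chi,\\ \pi/2+a+s-m\chi,& s\ge m\chi.\end{cases} \tag{12}$$
For $s<0$, that distance is at least $\varrho(0)=\pi/2+\delta-\epsilon$.

Since $\Lambda(s)^*\in H_+$, we may define the *return map* $F(s)=\Phi(\Lambda(s)^*)$. For $s\le m\chi$, formula (6) gives
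$$F(s)=G(d)-m\arcsin\frac{m\sin(s/m)}{\sin d},\qquad \cos d=\cos\epsilon\cos2\delta+m\sin2\delta\cos\frac sm. \tag{13}$$

**Lemma 3 (Return map).** *The function $F$ is $1$-Lipschitz, and $F(s)\le s$ has a solution if and only if $m\chi\ge a$. In that case, let $\bar s$ be the least solution in $[s_0,m\chi]$, where*
$$s_0=m\arcsin(m/\sin2\delta).$$
*Then $F(\bar s)$ is the minimum of $F$ over all solutions.*

*Proof.* The Lipschitz bound follows from $|\nabla\Phi|=|\Lambda'|=1$. Consequently, $F(s)-s$ is nonincreasing. For $s\ge m\chi$, (10) gives $\Lambda(s)^*=\Pi(-\chi,\,2a+s-m\chi)$, and so
$$F(s)=s+2(a-m\chi). \tag{14}$$
This proves the criterion $m\chi\ge a$.

For $s\le m\chi$, the point $\Lambda(s)^*$ runs around $\partial\Sigma^*$. Critical points of $F$ occur where a string is normal to this circle, and hence passes through $A^*$. Exactly one string does so. Its entry point into $\Sigma^*$ is the minimum of $F$ on the circle, and its diametrically opposite exit point is the maximum.

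This string arrives from the side $y>0$. Its tangent point forms a right triangle with $A$ and $A^*$, with leg $\epsilon$ and hypotenuse $2\delta$. The angle at $A^*$ is $\arcsin(m/\sin2\delta)$, so the entry point is $\Lambda(s_0)^*$. Together with (14), this shows that $F$ has its global minimum at $s_0$ and increases for $s\ge s_0$.

If some solution of $F(s)\le s$ has $s\le s_0$, then $s_0$ is also a solution, and $\bar s=s_0$. Otherwise every solution is at least $\bar s$. In both cases the last assertion follows. ∎

We set
$$c_L=F(\bar s)\quad\text{if } m\chi\ge a,\qquad c_L=+\infty\quad\text{if } m\chi<a. \tag{15}$$

### 3.3 A Lower Bound on the Surveillance Range

The next lemma transports a point of a discriminating set to the curve $\Lambda$.

**Lemma 4.** *Let $D$ be discriminating and mirror-symmetric, and let $\xi_0\in D\cap H_+$. Then $\Lambda(s)\in D$ for some $s\ge\min\{\Phi(\xi_0),c_S\}$.*

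*Proof.* Follow a turn-away curve in $D$ from $\xi_0$, lifting $\lambda$ and $\alpha$ continuously. Initially $\alpha\le\pi/2<\chi$. Stop when $L=0$ or $\alpha=\chi$. Until then $\lambda$ increases by (4), and so
$$-3\pi/2<\lambda-\pi<\alpha\le\chi$$
at all positive times.

We claim that $\min\{\Phi,c_S\}$ is nondecreasing. Off the axis, this follows from (9). On the axis, $\dot\Phi=\sigma T_x$ and $\Phi=\phi(\alpha)$. Since $\phi\ge c_S$ on $[-\beta,\chi]$, the inequality $\Phi<c_S$ forces $\alpha\in(-3\pi/2,-\beta)$. There $T_x>0$ by (8), which proves the claim.

If the curve stops, it does so at the point $\Lambda(s)$, where $s$ is the final value of $\Phi$. If it never stops, then $\lambda<\chi+\pi$ converges to some $\lambda_\infty$. By (4), $d\to\epsilon$ along a sequence of times. Along this sequence, $\alpha\to\lambda_\infty\le\chi$, $\Phi\to m\lambda_\infty$ and $\xi\to\Lambda(m\lambda_\infty)$. The limit point lies in the closed set $D$. ∎

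**Lemma 5 (Necessity).** *If $\mathcal W\neq\emptyset$, then $\rho\ge\varrho\big(\max\{0,\min\{c_S,c_L\}\}\big)$.*

*Proof.* Both $\mathcal W$ and $\mathcal W^*$ are discriminating and mirror-symmetric. One of them meets $H_+$, and hence meets $\Lambda$ by Lemma 4. The other then meets $\Lambda^*\subset H_+$, and hence also meets $\Lambda$.

Let $c$ and $c'$ be the largest parameters with $\Lambda(c)\in\mathcal W$ and $\Lambda(c')\in\mathcal W^*$. Applying Lemma 4 to $\Lambda(c')^*\in\mathcal W$ and to $\Lambda(c)^*\in\mathcal W^*$ gives
$$c\ge\min\{F(c'),c_S\},\qquad c'\ge\min\{F(c),c_S\}.$$

Suppose $c<c_S$, so that $F(c')\le c$.

- If $c\le c'$, then $F(c')\le c'$, and Lemma 3 gives $c_L\le F(c')\le c$.
- If $c'<c$, then $F(c)\le c'<c$, and Lemma 3 gives $c_L\le F(c)<c$.

Thus $c\ge\min\{c_S,c_L\}$ in every case. Since $\Lambda(c)\in\mathcal S$, the assertion follows from (12) and the sentence after it. ∎

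### 3.4 Barriers Meeting on the Axis

Both constructions below use one observation from (2). Changing $u$ from $-1$ to $1$ with $v$ fixed leaves $\dot r$ unchanged and lowers $\dot\theta$ by $2\kappa$.

**Lemma 6 (Sidestepping).** *The set $\{r\le\varrho(c_S)\}$ contains a nonempty discriminating set.*

*Proof.* Take the part of $I_{c_S}$ with $\beta\le\alpha\le\min\{\chi,c_S/m\}$. It starts at the axis point $X=\Pi(\beta,L_0(\beta))$. This point has $y<0$, because $\beta$ and $L_0(\beta)$ are both acute. The rest of the arc lies in $\{x>0\}$, since $\phi>c_S$ on $(\beta,\chi]$.

The arc is therefore a graph $\theta=\vartheta(r)$ over $r_X\le r\le\varrho(c_S)$, with $\vartheta(r_X)=\pi$. Let
$$D=\{r\le r_X\}\cup\{r_X\le r\le\varrho(c_S),\ |\theta|\le\vartheta(r)\}.$$
By mirror symmetry, it suffices to check (T) at boundary points in $H$.

*On the involute, before its endpoint.* For $u=-1$, the pursuer follows the involute. For $u=1$, the same $v$ moves the state toward smaller $\theta$, and hence into $D$. At $X$, it can instead follow the mirror image of the involute when $u=1$.

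*At the endpoint $\Lambda(c_S)$.* The left-turn velocity is zero or a positive multiple of $T(\chi)$. It has $\dot r=0$ and $\dot\theta\le0$. The same holds for $u=1$ with the same $v$, so both velocities are contingent to $D$.

*On the remaining arc of $r=\varrho(c_S)$.* Here $\cos\theta\ge-\mu$, since this inequality holds at $\Lambda(c_S)$. So $v_r=-\mu$ gives $\dot r\le0$. ∎

### 3.5 Barriers Closing in a Loop

**Lemma 7 (Circulating).** *If $c_L<c_S$, then $\{r\le\varrho(\max\{0,c_L\})\}$ contains a nonempty discriminating set.*

*Proof.* Put $s=\bar s$ and $c=\max\{0,c_L\}$. Then $0\le c\le s\le m\chi$. The definition of $c_L$ and the Lipschitz bound give
$$F(s)\le c,\qquad F(c)\le F(s)+s-c\le s. \tag{16}$$
We build a region bounded by $I_c$ and $I_s^*$.

*Step 1: the involutes avoid the axis.* Let
$$\phi_0=\min_{[-\chi,\chi]}\phi=\min\{\phi(-\chi),c_S\}.$$
By (10), $\phi(-\chi)=\Phi(e_z)=G(\pi/2+\delta)=\pi/2+a-m\chi$. We show that $s<\phi_0$.

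If $s>s_0$, then $s=F(s)=c_L<c_S$. Moreover, (13) gives $F(s)\le G(d)<G(\pi/2+\delta)$.

Suppose instead that $s=s_0$. Since $m<\min\{\sin\delta,\cos\delta\}\le1/\sqrt2$, we have $m/\sin2\delta<1/\sqrt2$. Hence
$$s_0<\pi m/4<0.56,\qquad s_0<\cos\delta<c_S .$$
Also $\cos\chi=-\mu\sin a$ gives $\chi\le\pi/2+a$. Together with $a>m$, this yields
$$\phi(-\chi)\ge(1-m)(\pi/2+m)>0.66 .$$

Thus $s<\phi_0$ in both cases. The arcs $I_c$ and $I_s$, taken from $\alpha=-\chi$ to their endpoints $\Lambda(c)$ and $\Lambda(s)$, therefore lie in $\{x>0\}$.

*Step 2: their projections are convex.* Since $z$ strictly decreases along these arcs, they project to graphs $y=g_c(z)$ and $y=g_s(z)$. The slope of each graph is $T_y/T_z$. By (8),
$$\frac{d}{d\alpha}\frac{T_y}{T_z}=-\frac{\cos^2\epsilon\,\cos\delta\,(1-\cos\chi\cos\alpha)}{T_z^2}<0 .$$
The slope therefore increases with $z$, so both functions are strictly convex.

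*Step 3: the arcs are correctly ordered.* On $H_+$ we have $-3\pi/2<\alpha<\pi/2$. By (10), the equation $|\alpha|=\chi$ can hold there only on the meridian $\cos\theta=\mu$. The connected set $H_+\cap\{\cos\theta<\mu\}$ contains $e_x$, where $\alpha=-\beta$. Hence $|\alpha|<\chi$ throughout this set, and there $\partial_\theta\Phi=-T_z>0$.

The point $q=\Lambda(s)^*$ has $\cos\theta\le\mu$ and $\Phi(q)\le c$. Move from $q$ with $z$ fixed and $\theta$ increasing. Then $\Phi$ increases, and on reaching the axis it is at least $\phi_0>c$. So we meet $I_c$ on the way. This shows that $g_c$ is defined at $q_z$ and that $g_c(q_z)\le q_y$. By (16), the same argument applies with $c$ and $s$ exchanged.

Put $z_1=\Lambda(c)_z$ and $z_2=-\Lambda(s)_z$. We have shown that the concave function $-g_s(-z)-g_c(z)$ is defined on $[z_1,z_2]$ and is nonnegative at both ends. It is therefore nonnegative throughout. Define
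$$D=\{\xi\in H:\ z_1\le z\le z_2,\ \ g_c(z)\le y\le-g_s(-z)\}.$$
This set is nonempty and lies in $\{x>0,\ r\le\varrho(c)\}$.

*Step 4: the set $D$ satisfies (T).* Take $u=-1$.

- On the edge $I_c$, the pursuer follows $I_c$, or rests if it is at $\Lambda(c)$.
- At a point of the opposite edge $I_s^*$ that is not on $I_c$, some $v$ makes the state follow $I_s^*$, or rest at its endpoint, when $u=1$. With $u=-1$, the same $v$ adds $2\kappa$ to $\dot\theta$, which points into $D$.
- At the other boundary points with $z=z_1$, we have $\cos\theta\ge-\mu$, so the pursuer can achieve $\dot r\le0$.
- At the other boundary points with $z=z_2$, we have $\cos\theta\le\mu$, so the pursuer can achieve $\dot r\ge0$.

The set $D^*$ has the same form with $c$ and $s$ exchanged. Applying this check to $D^*$ gives (T) for $D$ with $u=1$. ∎

Combining the lemmas gives our main result.

**Theorem 1 (Critical range).** *Consider Problem 1 with $\kappa>0$, $\mu\in(0,1)$ and $\rho\in(0,\pi)$. With $\delta,\epsilon,c_S,\varrho,c_L$ given by (3), (11), (12) and (15), define*
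$$\rho_c(\mu,\kappa)=\begin{cases}\pi/2+\delta-\epsilon,&\mu\ge\kappa,\\[2pt] \varrho\big(\max\{0,\min\{c_S,c_L\}\}\big),&\mu<\kappa.\end{cases}$$
*If $\rho<\rho_c$, the evader can force escape from every initial state. If $\rho\ge\rho_c$, the pursuer can maintain surveillance forever from some initial state.*

*Proof.* The case $\mu\ge\kappa$ is Lemma 2. For $\mu<\kappa$, necessity is Lemma 5. Sufficiency follows from Lemma 6 when $c_S\le c_L$, and from Lemma 7 otherwise. The evader's strategy is supplied by the third result quoted in Section 2.2. ∎

**Remark 1.** For $\rho>\rho_c$, the set $\mathcal W$ has nonempty interior. Indeed, two trajectories of (1) with the same $u$ and the same $w$, where $v=w\times\xi$, stay a constant distance apart.

**Corollary 1 (Ranges up to a hemisphere).** *For $\rho\le\pi/2$, we have $\mathcal W\ne\emptyset$ if and only if*
$$\mu\ge\mu_c:=\cos\rho+\kappa\sin\rho .$$
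*For such ranges, some slower pursuer can win exactly when $\kappa<\tan(\rho/2)$.*

*Proof.* We always have $\rho_c\ge\pi/2+\delta-\epsilon$, and this bound exceeds $\pi/2$ when $\mu<\kappa$. So for $\rho\le\pi/2$, the condition $\rho\ge\rho_c$ is equivalent to $\rho-\delta\ge\arccos m$. Since $m<\cos\delta$, this is equivalent to $\cos(\rho-\delta)\le m$, that is, to $\mu\ge\mu_c$. Finally, $\mu_c<1$ if and only if $\kappa<\tan(\rho/2)$. ∎

## 4 Game of Degree Near the Critical Speed Ratio

In the plane, the worst-case escape time has order $(1-\mu)^{-1}$. On the sphere, the evader is slowed only while the pursuer is nearly abeam, and the exponent changes.

**Theorem 2.** *Consider Problem 2 with fixed $\rho<\pi/2$ and $\kappa<\tan(\rho/2)$. As $\mu\uparrow\mu_c$,*
$$\sup_{\mathcal S}V=(1+o(1))\,\pi\sqrt{\frac{2\mu_c}{(1-\kappa\cot\rho)(\mu_c-\mu)}}.$$

*Proof.* Write $\Delta=\mu_c-\mu$, $k=1-\kappa\cot\rho>0$ and $\xi_c=(\sin\rho,0,\cos\rho)$. In the local estimates below, $o(1)$ tends to zero as $(\Delta,\xi)\to(0,\xi_c)$.

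*Upper bound.* By Lemma 1, it suffices to bound the duration of a turn-away curve in $\mathcal S\cap H$. On this set $d\ge d_0:=\pi/2+\delta-\rho$, with equality only at $\xi_c$. Moreover,
$$\sin d_0=\mu_c\cos\delta,\qquad \cos d_0=k\cos\delta\sin\rho .$$
Outside any fixed neighborhood of $\xi_c$, the right side of (4) is bounded below by a positive constant, uniformly in $\mu\le\mu_c$. Since $|\lambda|\le\pi/2$, the curve spends time $O(1)$ there.

Near $\xi_c$, the constraint $z=\sin d\cos\delta\cos\lambda-\cos d\sin\delta\ge\cos\rho$ gives
$$d-d_0\ge(1+o(1))\,\frac{\sin d_0\cos\delta}{2\sin\rho}\,\lambda^2 .$$
The curve is off the axis there, so the first term of (4) applies and gives
$$\dot\lambda\ge(1+o(1))\Big(\frac{\Delta}{\mu_c\cos\delta}+\frac{k\cos\delta}2\lambda^2\Big).$$
Now use $\int_{\mathbb R}d\lambda/(p+q\lambda^2)=\pi/\sqrt{pq}$. Letting $\Delta\to0$ and then shrinking the neighborhood proves the upper bound.

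*Lower bound.* Start at $r=\rho$ and $\theta=\pi/2-\eta$, with $\eta>0$ small and fixed. While $|\theta-\pi/2|\le\eta$, let the pursuer use
$$v_r=\cos\theta,\qquad v_\theta=\kappa(1+u)\sin\rho-\sqrt{\mu^2-\cos^2\theta}.$$
Since $\mu_c>\kappa\sin\rho$, this control is admissible for small $\eta$ and $\Delta$. By (2), $r$ stays equal to $\rho$. For every input $u$,
$$\sin\rho\;\dot\theta=\kappa\sin\rho+\cos\rho\sin\theta-\sqrt{\mu^2-\cos^2\theta}=(1+o(1))\Big(\Delta+\frac{k\sin^2\rho}{2\mu_c}\big(\theta-\tfrac\pi2\big)^2\Big).$$
Integrate over $|\theta-\pi/2|\le\eta$. Letting $\Delta\to0$ and then $\eta\to0$ gives the same constant. ∎

## 5 Illustrative Analysis of the Solution

### 5.1 Discontinuity in the Speed Ratio

**Corollary 2.** *The equation $m\chi=a$ has a root $\mu_*\in(0,1)$ if and only if $\kappa<\sqrt3$. This root is unique and satisfies $\mu_*<\kappa$. If $\kappa\le1$, then*
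$$\rho_c(\mu_*,\kappa)=\frac\pi2+a<\frac\pi2+c_S=\lim_{\mu\uparrow\mu_*}\rho_c(\mu,\kappa),$$
*with $a$ and $c_S$ evaluated at $\mu_*$. As $\kappa\to0$, we have $\mu_*\sim2\kappa/\pi$, and the jump tends to $\pi/2$.*

*Proof.* The formulas for $a$ and $\chi$ in (5) make sense for all $\mu\in[0,1]$. Using $\cos a=\cos\delta\sin\chi$, differentiation gives
$$\frac{d}{dm}(m\chi-a)=\chi\ge\frac\pi2 .$$
The function $m\chi-a$ equals $-\delta$ at $\mu=0$ and $\pi\cos\delta-\pi/2$ at $\mu=1$. This gives existence exactly for $\kappa<\sqrt3$, and uniqueness. At the root, $m\le2\delta/\pi<\sin\delta$, so $\mu_*<\kappa$. As $\kappa\to0$, we have $\chi\to\pi/2$, so $\mu_*\sim2\kappa/\pi$.

For $\mu<\mu_*$ we have $c_L=\infty$, and so $\rho_c=\varrho(c_S)$. On $s\le m\chi$ the function $F$ is analytic and periodic, so $F(s)-s$ is strictly decreasing there. At $\mu_*$, it follows from (14) that $\bar s=c_L=m\chi=a$.

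If $\kappa\le1$, then (5) and (11) give $c_S\ge a+m\beta>a$. The two displayed values now follow from (12). Finally, $a\to0$ and $c_S\to\pi/2$ as $\kappa\to0$. ∎

Thus, for $\kappa\le1$, the least winning speed ratio equals $\mu_*$ on a whole interval of ranges. Within that interval, a better sensor does not reduce the speed the pursuer needs.

For $\kappa=1$, we have $s_0=m\epsilon$ and $F(s_0)=\frac\pi2(1-m)-\epsilon$. Evaluating Theorem 1 gives four regimes, with values rounded.

| Speed ratio $\mu$ | Argument of $\varrho$ | Critical range $\rho_c$ |
|---|---|---|
| $0$ to $\mu_*\approx0.616$ | $c_S$ | $180^\circ$ to $168.4^\circ$ |
| $\mu_*$ to $1/\sqrt2$ | fixed point of $F$ | $141.8^\circ$ to $107.8^\circ$ |
| $1/\sqrt2$ to $0.841$ | $F(s_0)$ | $107.8^\circ$ to $98.5^\circ$ |
| $0.841$ to $1$ | $0$ | $98.5^\circ$ to $90^\circ$ |

**Remark 2.** Suppose $\mu<\kappa$ and $\varrho(0)\le\rho<\rho_c$. A pursuer at $\Lambda(0)$ can remain there for as long as the evader turns away from it. The turn-away law of [4] therefore never escapes from this state, although another strategy does.

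### 5.2 Connection to the Homicidal Chauffeur

The antipode $-P$ is also an agile player with speed at most $\mu$, and its distance from the evader is $\pi-r$. Escaping from $P$ is thus the same as capturing $-P$.

**Corollary 3.** *On the unit sphere, a unit-speed car with curvature bound $\kappa$ can force its distance from a pedestrian of speed $\mu\in(0,1)$ below $\ell\in(0,\pi)$, from every initial state, if and only if $\ell>\pi-\rho_c(\mu,\kappa)$. For fixed $\mu$ with $\mu\arcsin\mu<1$,*
$$\lim_{\kappa\to\infty}\kappa\,(\pi-\rho_c)=\sqrt{1-\mu^2}+\mu\arcsin\mu-1. \tag{17}$$

*Proof.* The first statement is Theorem 1 with $\rho=\pi-\ell$. For $\kappa\ge\sqrt3$, the proof of Corollary 2 shows that $c_L=\infty$. As $\kappa\to\infty$,
$$\kappa(\pi/2-a)\to\sqrt{1-\mu^2},\qquad \kappa(c_S-m\chi)\to1-\mu\arcsin\mu>0 .$$
The second branch of (12) therefore applies, and gives (17). ∎

The right side of (17) is Isaacs' classical ratio of critical capture radius to turn radius [9]. At the other extreme, a sphere of large radius $R$ has $\rho$ of order $1/R$ and $\kappa$ of order $R$. Corollary 1 then says that every faster evader escapes, which is the conclusion of [4]. The two planar criteria are thus opposite limits of one formula.

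## 6 Conclusion

On a sphere, a slower agile pursuer can keep a turn-limited evader under surveillance forever from some initial state exactly when its range is at least $\rho_c(\mu,\kappa)$. The turn limit, which has no effect on the planar outcome, enters this threshold, and for $\kappa\le1$ the threshold is discontinuous in the speed ratio. The shape of the full winning set, the optimal escape strategies away from criticality, and the corresponding threshold on surfaces of variable curvature remain open.

## References

[1] S. Alexander, R. Bishop and R. Ghrist. Total curvature and simple pursuit on domains of curvature bounded above. *Geometriae Dedicata*, 149, 2010.

[2] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[3] T. Başar and G. J. Olsder. *Dynamic Noncooperative Game Theory*, 2nd edition. SIAM, 1999.

[4] P. Braun, T. L. Molloy and I. Shames. Prying pedestrian surveillance-evasion: Minimum-time evasion from an agile pursuer. *Journal of Guidance, Control, and Dynamics*, 2025. arXiv:2411.19376.

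[5] P. Braun, D. Coutinho, T. L. Molloy and I. Shames. Semi-explicit solutions to the prying-pedestrian surveillance-evasion differential game and extensions to two pursuers. arXiv:2607.21087, 2026.

[6] P. Cardaliaguet. A differential game with two players and one target. *SIAM Journal on Control and Optimization*, 34(4):1441–1460, 1996.

[7] S. Darbha et al. Optimal geodesic curvature constrained Dubins' paths on a sphere. *Journal of Optimization Theory and Applications*, 197, 2023.

[8] J. M. Dobbie. Solution of some surveillance-evasion problems by the methods of differential games. In *Proceedings of the 4th International Conference on Operational Research*, 1966.

[9] R. Isaacs. *Differential Games*. Wiley, 1965.

[10] J. Lewin and J. V. Breakwell. The surveillance-evasion game of degree. *Journal of Optimization Theory and Applications*, 16, 1975.

[11] A. W. Merz. *The Homicidal Chauffeur: A Differential Game*. PhD thesis, Stanford University, 1971.

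[12] D. Milutinović et al. Pursuit-evasion on a sphere and when it can be considered flat. In *IEEE Conference on Decision and Control*, 2024.

[13] F. Monroy-Pérez. Non-Euclidean Dubins' problem. *Journal of Dynamical and Control Systems*, 4, 1998.

[14] U. Ruiz. Minimum-time escape from the conic field of view of a Reeds–Shepp pursuer: The faster evader. arXiv:2610.38125, 2026.
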